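# Local characterizations of regularity in dense hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the degree and co-degree characterization of regular pairs extends to weakly regular $l$-tuples in $l$-uniform hypergraphs. We give a co-degree characterization based on a signed count of a hypergraph with $2l$ edges, and we prove that the densities of all hypergraphs with fewer edges do not determine weak regularity. We also show that the least $v$ for which the densities of hypergraphs on at most $v$ vertices determine weak regularity is $(1+o(1))\,l\log_2 l$. For $l=3$ it is $8$.

*Keywords*: Weak regularity; Quasirandom hypergraph; Co-degree; Lower bound

## 1. Introduction

Many approximation algorithms for dense instances first find a regular partition and then solve a problem of constant size. In this way Czygrinow [5] obtained additive approximation schemes for the general partitioning problem and the discrepancy problem in $l$-uniform hypergraphs. Their running time, $O(n^{2l-1}\log^2 n)$, is that of the algorithm of Czygrinow and Rödl [6] for weakly regular partitions. For graphs, Alon et al. [2] obtained a faster algorithm from the fact, going back to the theory of quasirandom graphs [3], that regularity can be read off degrees and co-degrees. This criterion is local: it involves only configurations with four vertices and four edges, whatever the required accuracy. Sampling algorithms [10,11], in contrast, inspect configurations that grow with the accuracy.

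It is remarked in [5] that the criterion has no natural extension to hypergraphs. The obvious candidate, the count of octahedra, indeed characterizes a stronger property [16]. Later Kohayakawa et al. [15] showed that weak regularity controls the counts of linear hypergraphs. Conlon et al. [4] found one linear hypergraph, with $2^l$ edges and $l2^{l-1}$ vertices, whose count characterizes weak regularity. The same hypergraph is used in the more general theories [1,17,18], and we know of no smaller characterization in the literature.

In this paper we ask how small a local characterization can be. We find the number of edges exactly and the number of vertices asymptotically. Throughout, $l\geqslant 2$ is fixed, regularity means weak regularity, and logarithms are to base 2.

Let $H$ be an $l$-partite $l$-uniform hypergraph with classes $V_1,\dots,V_l$, indicator function $h:V_1\times\cdots\times V_l\to\{0,1\}$ and density $d=\mathbb E h$. Put $f=h-d$ and

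$$\operatorname{irr}(H)=\max_{S_i\subseteq V_i}\Big|\mathbb E\, f(x_1,\dots,x_l)\prod_{i=1}^l 1_{S_i}(x_i)\Big|,$$

where the $x_i\in V_i$ are uniform and independent. If $(V_1,\dots,V_l)$ is $\varepsilon$-regular in the sense of [5], then $\operatorname{irr}(H)\leqslant\varepsilon$. Conversely, $\operatorname{irr}(H)\leqslant\varepsilon^{l+1}$ implies $\varepsilon$-regularity. We therefore call a sequence $(H_n)$, with class sizes tending to infinity, *regular* if $\operatorname{irr}(H_n)\to0$.

A *pattern* is an $l$-partite $l$-uniform hypergraph $F$ with numbered classes and no isolated vertices. It has $|F|$ edges and $v(F)$ vertices. For a function $g$ on $V_1\times\cdots\times V_l$ let

$$t(F,g)=\mathbb E_\phi\prod_{e\in F}g(\phi(e)),$$

where $\phi$ is a uniformly random map of the vertices of $F$ that respects the classes. The density of $F$ in $H$ is $t(F,H)=t(F,h)$.

**Definition 1.** A family $\mathcal F$ of patterns *determines regularity* if, whenever $(H_n)$ is regular and $t(F,H_n)-t(F,H_n')\to0$ for all $F\in\mathcal F$, the sequence $(H_n')$ is regular too.

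The definition allows the densities to be combined in any way. By inclusion–exclusion, the densities of the patterns on at most $v$ vertices also give all induced densities on $v$ vertices.

Our first result is a co-degree criterion. For $u,u'\in V_i$ put

$$c_i(u,u')=\mathbb E_y\, f(u,y)f(u',y),\qquad y\in\prod_{j\ne i}V_j .$$

This is the normalized number of common neighbors of $u$ and $u'$, minus $d$ times the sum of their normalized degrees, plus $d^2$. With $x,x'\in V_1\times\cdots\times V_{l-1}$ and $z\in V_l$, define

$$\Lambda(H)=\mathbb E\, f(x,z)f(x',z)\prod_{i=1}^{l-1}c_i(x_i,x_i'). \tag{1}$$

**Theorem 2.** *Every $l$-partite $l$-uniform hypergraph $H$ satisfies*

$$\operatorname{irr}(H)^{2l}\leqslant\Lambda(H)\leqslant 2^l\operatorname{irr}(H).$$

*If all classes have size $n$, then $\Lambda(H)$, and sets $S_i$ witnessing $\operatorname{irr}(H)\geqslant2^{-l}\Lambda(H)$, can be found deterministically with $O(n^{l-2})$ multiplications of $n\times n$ matrices and $O(n^l)$ further arithmetic operations.*

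This is the analog of the test on which [2] is built. The quantity (1) equals $t(P_l,f)$ for a pattern $P_l$ with $2l$ edges and $l^2$ vertices. Most of these vertices can be identified with one another.

**Theorem 3.** *There is a pattern $D_l$ with $2l$ edges and at most $2l+(l-1)\lceil\log(l-1)\rceil$ vertices such that $(H_n)$ is regular if and only if $t(D_l,f_n)\to0$. In particular, the subpatterns of $D_l$ determine regularity.*

The proof of Theorem 3 uses compactness and gives no explicit rate. Note also that for $l\geqslant3$ our patterns are not linear, and that we use signed counts, whereas the criterion of [4] needs only the edge density and one ordinary count.

Our main result shows that no choice of patterns does essentially better.

**Theorem 4.** *Let $\mathcal F$ consist of all patterns with fewer than $2l$ edges, all patterns with fewer than $l\log(l/\log l)$ vertices and, if $l\geqslant3$, all patterns with fewer than $3l-1$ vertices. There are sequences $(H_n)$ and $(H_n')$, with classes of size $n$ and densities tending to $1/2$, such that $(H_n)$ is regular, $\liminf\operatorname{irr}(H_n')>0$, and*

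$$t(F,H_n)-t(F,H_n')\to0\quad\text{for every }F\in\mathcal F.$$

The exponent $2l$ in Theorem 2 cannot be improved either, even with larger patterns.

**Theorem 5.** *For every finite family $\mathcal F$ of patterns there is a constant $C$ with the following property. For all sufficiently small $\delta>0$ there are a regular sequence $(H_n)$ and a sequence $(H_n')$ with $\liminf\operatorname{irr}(H_n')\geqslant\delta$ such that*

$$\limsup|t(F,H_n)-t(F,H_n')|\leqslant C\delta^{2l}\quad\text{for every }F\in\mathcal F.$$

Let $e^*(l)$ be the least number such that the patterns with at most $e^*(l)$ edges determine regularity. Define $v^*(l)$ in the same way for vertices.

**Corollary 6.** *We have $e^*(l)=2l$, $v^*(3)=8$, and*

$$l\log l-l\log\log l\leqslant v^*(l)\leqslant l\log l+3l.$$

*The same statements hold for weak quasirandomness of arbitrary $l$-uniform hypergraphs, with all $l$-uniform hypergraphs allowed as patterns.*

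We do not determine the second-order term of $v^*(l)$.

## 2. Preliminaries

In this section we describe the limit objects used in both the upper and the lower bounds. They are the partite, signed version of those in [8].

A set of vertices is *crossing* if it has at most one vertex in each class. A *kernel* is a bounded Borel function $T$ of variables $\xi_I\in[0,1]$, one for each nonempty $I\subseteq[l]$. Given a pattern $F$, attach independent uniform variables to its nonempty crossing sets. Evaluate $T$ on an edge $e$ by taking for $\xi_I$ the variable of the part of $e$ lying in the classes $I$. The expected product of these values over all edges is denoted by $t(F,T)$.

Let $\bar T\in L^2([0,1]^l)$ be obtained from $T$ by integrating out all $\xi_I$ with $|I|\geqslant2$. Let $\|\bar T\|_\square$ be the supremum of $|\int\bar T|$ over products of $l$ measurable sets. It is positive whenever $\bar T\ne0$.

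We need two operations. To form the *product* $T\otimes T'$, split each variable into two independent uniform variables, evaluate $T$ on the first ones and $T'$ on the second ones, and multiply. Then

$$t(F,T\otimes T')=t(F,T)\,t(F,T'),\qquad \overline{T\otimes T'}=\bar T\otimes\bar T'. \tag{2}$$

To form the *sum* $T_0\oplus\cdots\oplus T_m$, divide $[0,1]$ into $m+1$ equal intervals. If all $\xi_{\{i\}}$ lie in the interval numbered $b$, rescale them to $[0,1]$ and evaluate $T_b$. Otherwise the value is zero. For connected $F$,

$$t(F,T_0\oplus\cdots\oplus T_m)=(m+1)^{-v(F)}\sum_{b=0}^m t(F,T_b). \tag{3}$$

An edge of a pattern is *loose* if it shares at most one vertex with every other edge.

**Fact 7.** *If $F$ has a loose edge, then $|t(F,f)|\leqslant2^l\operatorname{irr}(H)$ for every $H$, and $t(F,T)=0$ for every kernel with $\bar T=0$.*

**Proof.** Fix the images of the vertices outside the loose edge. The remaining average has the form $\mathbb E f\prod_i u_i(x_i)$ with $|u_i|\leqslant1$. As a function of $u_i$ it equals $\mathbb E\,u_iw$ for some $w$ on $V_i$. Replacing $u_i$ by the indicator of $\{w>0\}$ or of $\{w<0\}$, whichever is better, keeps at least half of the absolute value. Doing this for $i=1,\dots,l$ proves the first claim.

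For the second claim, the variables of the subsets of the loose edge of size at least two occur in no other factor. Integrating them out produces the factor $\bar T=0$. $\square$

**Lemma 8.** *Every sequence of functions $g_n:V_1^n\times\cdots\times V_l^n\to[-1,1]$ has a subsequence along which*

$$t(F,g_n)\to\int_0^1t(F,T_\alpha)\,d\alpha\quad\text{for all patterns }F,$$

*where $(T_\alpha)$ is a jointly measurable family of kernels bounded by 1.*

**Proof.** Sample an infinite sequence of independent uniform vertices from each class. The values of $g_n$ on them form a random array in the compact space $[-1,1]^{\mathbb N^l}$. Its law is invariant under separate permutations of the $l$ indices, and so is any subsequential weak limit.

The Aldous–Hoover theorem [14, Chapter 7] states that an array with this invariance has the same law as one whose entry at $k\in\mathbb N^l$ is $T(\alpha,(\xi_{I,k|_I})_{\emptyset\ne I\subseteq[l]})$. Here $T$ is Borel and all its arguments are independent uniform variables. Since $t(F,g_n)$ is the expectation of a product of finitely many entries, the lemma follows. $\square$

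## 3. Two characterizations

In this section we prove Theorems 2 and 3. Both patterns have the following shape. Take vertices $x_i,x_i'$ in class $i$ for $i<l$, and a vertex $z$ in class $l$. For each $i<l$ take a set $y^i$ of further vertices, one in each class other than $i$. The $2l$ edges are

$$\{x_1,\dots,x_{l-1},z\},\quad\{x_1',\dots,x_{l-1}',z\},\quad\{x_i\}\cup y^i,\quad\{x_i'\}\cup y^i\qquad(i<l). \tag{4}$$

The first two edges are loose. When the sets $y^i$ are pairwise disjoint we obtain $P_l$, and expanding (1) gives $\Lambda(H)=t(P_l,f)$. Up to scaling, the $c_i$ are the Gram matrices used in the multilinear singular value decomposition [7].

**Proof of Theorem 2.** The upper bound follows from Fact 7. For the lower bound write

$$\Lambda(H)=\mathbb E\,\Psi^2,\qquad \Psi(z,y^1,\dots,y^{l-1})=\mathbb E_x\, f(x,z)\prod_{i<l}f(x_i,y^i).$$

Choose functions $a_i$ on $V_i$ with $\mathbb E a_i^2=1$ that maximize $\lambda=\mathbb E f\prod_i a_i$. Then $\lambda\geqslant\operatorname{irr}(H)$, and maximality in $a_i$ gives

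$$\mathbb E_y\, f(u,y)\prod_{j\ne i}a_j(y_j)=\lambda a_i(u)\qquad(u\in V_i). \tag{5}$$

The function $a=a_l(z)\prod_{i<l}\prod_{j\ne i}a_j(y^i_j)$ has $\mathbb E a^2=1$. Applying (5) for each $i<l$ gives $\mathbb E\,a\Psi=\lambda^l$. By the Cauchy–Schwarz inequality, $\Lambda(H)\geqslant\lambda^{2l}$.

For the algorithm, view $f$ as an $n\times n^{l-1}$ matrix in each of the $l$ possible ways. Each of the following operations costs $O(n^{l-2})$ square matrix multiplications: computing $c_i$, applying an $n\times n$ matrix along one coordinate of an array, and contracting two arrays over all coordinates but one. The right-hand side of (1) is linear in each $c_i$, and at most $l$ such operations give the matrix of coefficients of this linear form.

Now $c_i$ is the average of the matrices $u_yu_y^{\mathsf T}$, where $u_y=f(\cdot,y)$. One more operation evaluates the linear form on all of them. For $i=1,\dots,l-1$ in turn, replace $c_i$ by the best one, say $u_iu_i^{\mathsf T}$. The value of (1) does not decrease. Thus, with $u_l(z)=\mathbb E_xf(x,z)\prod_{i<l}u_i(x_i)$,

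$$\mathbb E f\prod_{i\leqslant l}u_i=\mathbb E u_l^2\geqslant\Lambda(H).$$

The rounding in the proof of Fact 7 now gives the sets $S_i$. $\square$

To construct $D_l$ we let the sets $y^i$ overlap according to a binary tree. The idea of splitting the coordinates of a tensor recursively comes from hierarchical tensor formats [12].

Take a rooted binary tree of depth $\lceil\log(l-1)\rceil$ with leaves $1,\dots,l-1$, in which every internal node has two children. Identify each node with the set $A$ of leaves below it. Let $A'$ be the sibling of $A$, and put $A'=\{l\}$ if $A$ is the root. For every node $A$ and every $j\in A'$ create a vertex $y_{A,j}$ in class $j$. The set

$$Y_A=\{y_{B,j}: B\text{ is a node},\ B\supseteq A,\ j\in B'\}$$

has exactly one vertex in each class outside $A$.

Let $D_l$ be given by (4) with $y^i=Y_{\{i\}}$. Its number of vertices is $2l$ plus the sum of the depths of the leaves, which gives the bound in Theorem 3.

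For a bounded random vector $U$ in a separable Hilbert space, let $[U]$ be the smallest closed subspace containing $U$ almost surely. Its orthogonal complement consists of the vectors that are almost surely orthogonal to $U$.

**Fact 9.** *If $U$ and $U'$ are independent, then $[U]\otimes[U']\subseteq[U\otimes U']$.*

**Proof.** Let $a$ be almost surely orthogonal to $U\otimes U'$, and view $a$ as a bounded bilinear form. By Fubini's theorem, for almost every value $u'$ of $U'$ the functional $a(\cdot,u')$ vanishes on $[U]$. Hence for each $u\in[U]$ the functional $a(u,\cdot)$ vanishes on $[U']$. $\square$

**Lemma 10.** *Every kernel $T$ satisfies $t(D_l,T)\geqslant0$, with equality only if $\bar T=0$.*

**Proof.** For a node $A$, let $\omega_A$ be the collection of variables attached to the nonempty subsets of $Y_A$. Substitute them in $T$ for the $\xi_I$ with $I\cap A=\emptyset$, and integrate out the $\xi_I$ with $I\cap A\ne\emptyset$ and $|I|\geqslant2$. The result is an element $T_A\in L^2([0,1]^A)$ that depends only on $\omega_A$. Put $U_A=\bigotimes_{i\in A}T_{\{i\}}$.

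We claim that for every value of $\omega_A$,

$$T_A\in[U_A\mid\omega_A], \tag{6}$$

where the subspace is formed with $\omega_A$ fixed and the other variables random. For a leaf this is trivial.

Let $A$ have children $A_1,A_2$. Fix $\omega_A$ and put $M_r=[U_{A_r}\mid\omega_A]$ for $r=1,2$. For almost every extension of $\omega_A$ to $\omega_{A_1}$ we have $[U_{A_1}\mid\omega_{A_1}]\subseteq M_1$, and so $T_{A_1}\in M_1$ by induction.

The set $Y_{A_1}\setminus Y_A$ has one vertex in each class of $A_2$. Give the variables of these single vertices the values $p\in[0,1]^{A_2}$, and average $T_{A_1}$ over the other new variables of $\omega_{A_1}$. By definition the average is $T_A(\cdot,p)$. Therefore $T_A(\cdot,p)\in M_1$ for almost all $p$, that is,

$$T_A\in M_1\otimes L^2([0,1]^{A_2}).$$

By symmetry $T_A\in L^2([0,1]^{A_1})\otimes M_2$, so $T_A\in M_1\otimes M_2$. For $i\in A_1$ and $j\in A_2$ we have $y^i\cap y^j=Y_A$. Hence $U_{A_1}$ and $U_{A_2}$ are independent given $\omega_A$, and Fact 9 proves (6).

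Let $U=U_{[l-1]}$. By (6), $T_{[l-1]}\in[U]$ almost surely. This says that $\bar T(\cdot,p)\in[U]$ for almost every $p\in[0,1]$. On the other hand, in $t(D_l,T)$ we may integrate out the variables of all sets containing some $x_i$ or $x_i'$. By (4) this gives

$$t(D_l,T)=\int_0^1\mathbb E\,\langle\bar T(\cdot,p),U\rangle^2\,dp .$$

If the integral is zero, then for almost every $p$ the vector $\bar T(\cdot,p)$ both lies in $[U]$ and is orthogonal to it. Thus $\bar T=0$. $\square$

**Proof of Theorem 3.** If $(H_n)$ is regular, then $t(D_l,f_n)\to0$ by Fact 7.

Conversely, suppose that $t(D_l,f_n)\to0$ but $\operatorname{irr}(H_n)\geqslant\delta>0$ along a subsequence. Apply Lemma 8 to that subsequence. Lemma 10 shows that $\bar T_\alpha=0$ for almost all $\alpha$. By Fact 7, $\Lambda(H_n)=t(P_l,f_n)\to0$ along a further subsequence, contrary to Theorem 2.

Finally, expanding $f=h-d$ expresses $t(D_l,f)$ as a polynomial in the densities of the subpatterns of $D_l$, one of which is a single edge. $\square$

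## 4. Lower bounds

In this section we prove Theorems 4 and 5. The argument has two steps. First we show that the densities of patterns without a loose edge can be adjusted freely within regular hypergraphs, so that only patterns with a loose edge matter. Then, for each small pattern with a loose edge, we construct an irregular kernel that it fails to detect.

The first step adapts an argument of Erdős, Lovász and Spencer [9] to kernels with $\bar R=0$.

**Fact 11.** *Let $G_1,\dots,G_m$ be pairwise nonisomorphic patterns without loose edges. There are kernels $R_1,\dots,R_m$ with $\bar R_b=0$ such that the matrix $(t(G_a,R_b))_{a,b}$ is nonsingular.*

**Proof.** Otherwise there is a nontrivial relation $\sum_a\lambda_at(G_a,R)=0$ valid whenever $\bar R=0$. Among the $G_a$ with $\lambda_a\ne0$ choose one, $G$, with the most vertices.

Let $\zeta$ be a function on $[0,1]$ that equals $2$ on a set of measure $1/3$ and $-1$ elsewhere. Its mean is zero and all its higher moments are positive.

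Given real numbers $w_e$, $e\in G$, define $R$ as follows. The variable $\xi_{\{i\}}$ selects a uniform vertex $v_i$ of class $i$ of $G$. If $e=\{v_1,\dots,v_l\}$ is not an edge of $G$, put $R=0$. Otherwise put

$$R=w_e\prod\zeta(\xi_{\{i,j\}}),$$

where the product is over the pairs $i<j$ such that $\{v_i,v_j\}$ lies in at least two edges of $G$. As $e$ is not loose, the product is nonempty. Hence $\bar R=0$.

Consider the coefficient of $\prod_{e\in G}w_e$ in the polynomial $t(G_a,R)$. It is a sum of nonnegative terms, one for each class-preserving map from $G_a$ to $G$ that is bijective on edges. Such a map is onto the vertices of $G$. If $\lambda_a\ne0$, it is therefore an isomorphism, by the choice of $G$. For $G_a=G$ the identity map gives a positive term. Thus the coefficient in $\sum_a\lambda_at(G_a,R)$ is nonzero, a contradiction. $\square$

**Lemma 12.** *For every finite family $\mathcal F$ of patterns there are $\kappa,C>0$ with the following property. Let $T$ be a kernel with $|T|\leqslant\kappa$ and $\mathbb ET=0$. Suppose that $|t(G,T)|\leqslant\theta$ whenever $G$ is a connected subpattern of a member of $\mathcal F$ and $G$ has a loose edge. Then there are sequences $(H_n)$ and $(H_n')$, with classes of size $n$ and densities tending to $1/2$, such that $(H_n)$ is regular,*

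$$\liminf\operatorname{irr}(H_n')\geqslant\kappa\|\bar T\|_\square,$$

*and $\limsup|t(F,H_n)-t(F,H_n')|\leqslant C\theta$ for all $F\in\mathcal F$.*

**Proof.** Let $G_1,\dots,G_m$ list, up to isomorphism, the connected subpatterns of members of $\mathcal F$ that have no loose edge. Take $R_1,\dots,R_m$ from Fact 11, scaled by a common factor so that $|R_b|\leqslant1/4$. Define $\Phi:(0,2)^m\to\mathbb R^m$ by

$$\Phi(s)_a=\sum_{b=1}^m s_b^{|G_a|}\,t(G_a,R_b).$$

Its Jacobian at $\mathbf 1=(1,\dots,1)$ is the nonsingular matrix $(|G_a|\,t(G_a,R_b))$. Hence the image of $\Phi$ contains a neighborhood of $\Phi(\mathbf 1)$. If $\kappa$ is small enough, there is $s$ with $\Phi(s)_a=\Phi(\mathbf 1)_a+t(G_a,T)$ for all $a$. (For $m=0$ there is nothing to choose.) Put

$$R=0\oplus s_1R_1\oplus\cdots\oplus s_mR_m,\qquad R'=T\oplus R_1\oplus\cdots\oplus R_m .$$

Both kernels have mean zero and are bounded by $1/2$, and $\bar R=0$. By (3), $t(G_a,R)=t(G_a,R')$ for all $a$. For a connected subpattern $G$ with a loose edge, (3) and Fact 7 give $t(G,R)=0$ and $|t(G,R')|\leqslant\theta$.

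Densities are multiplicative over components. So $t(F,\frac12+R)$ is a fixed polynomial in the numbers $t(G,R)\in[-1,1]$, where $G$ ranges over the connected subpatterns of $F$, and the same holds for $R'$. Therefore

$$|t(F,\tfrac12+R)-t(F,\tfrac12+R')|\leqslant C\theta\qquad(F\in\mathcal F). \tag{7}$$

Take $l$ classes of size $n$ and attach independent uniform variables to all nonempty crossing sets. Given these variables, let each crossing $l$-set be an edge of $H_n$ independently, with probability equal to the value of $\frac12+R$ on it. Define $H_n'$ in the same way from $R'$.

Each of the finitely many averages used below has variance $O(1/n)$, because terms on disjoint vertex sets are independent. We may thus fix outcomes for which all of them converge to their limiting means. The edge densities then tend to $1/2$, and (7) gives the claim about $\mathcal F$. Moreover $t(P_l,h_n-\frac12)\to t(P_l,R)=0$, so $(H_n)$ is regular by Theorem 2.

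Finally, there are measurable sets $X_1,\dots,X_l$ with

$$\Big|\int_{X_1\times\cdots\times X_l}\bar R'\Big|\geqslant\tfrac12(m+1)^{-l}\|\bar T\|_\square .$$

Let $S_i$ consist of the vertices of class $i$ of $H_n'$ whose variable lies in $X_i$. Then $\mathbb E(h_n'-\frac12)\prod_i1_{S_i}$ tends to this integral. It remains to take $\kappa\leqslant\frac12(m+1)^{-l}$. $\square$

We turn to the second step. Call a pattern $F$ *blind* if $t(F,T)=0$ for some kernel $T$ with $\bar T\ne0$. We will use three kinds of kernels. The first is

$$K=2\cos\big(2\pi(\xi_{\{1\}}+\cdots+\xi_{\{l\}})\big).$$

**Fact 13.** *If $F$ has a loose edge and $t(F,K)\ne0$, then all degrees of $F$ are even and $|F|\geqslant2l$.*

**Proof.** Write each cosine as a sum of two exponentials. Then $t(F,K)$ counts the assignments of signs to the edges for which the signs at every vertex add up to zero. Suppose such an assignment exists. Then all degrees are even, and summing over one class shows that the two signs are used equally often.

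Each of the $l$ vertices of the loose edge lies in an edge of the opposite sign. These $l$ edges are distinct, so each sign is used at least $l$ times. $\square$

The *multiplicity* of a crossing pair of vertices is the number of edges containing it.

**Fact 14.** *If $F$ is not blind, then every odd multiplicity in $F$ equals 1.*

**Proof.** Suppose a pair in classes $i,j$ has odd multiplicity $r\geqslant3$. Let $\nu$ equal $2$ on a set of measure $1/(2^r+1)$ and $-1$ elsewhere. Then $\mathbb E\nu\ne0$ and $\mathbb E\nu^r=0$. The kernel $T=\nu(\xi_{\{i,j\}})$ has $\bar T\ne0$, while $t(F,T)$ is a product of moments of $\nu$ that includes $\mathbb E\nu^r$. $\square$

The third kernel accounts for the logarithm. It comes from a signed measure of total mass one whose marginals have supports that overlap very little.

Fix a nonempty finite set $J$. A *chain to* $B\subseteq J$ is a sequence

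$$\emptyset=B_0\subsetneq B_1\subsetneq\cdots\subsetneq B_r=B.$$

Its *sign* is $(-1)^{|B|-r}$. Its *code* is the vector $(q_k)_{k\in B}$ in which $q_k$ is the first set of the chain containing $k$. The code determines the chain. Define $\tau_B:(2^J)^B\to\{-1,0,1\}$ to be the sign of the chain on each code, and zero on all other vectors. In particular, $\tau_\emptyset=1$.

The codes are the facets of the standard chromatic subdivision of a simplex [13], and the next fact is the usual cancellation of its interior faces.

**Fact 15.** *For $j\in B$, summing $\tau_B$ over the coordinate $q_j$ gives $\tau_{B\setminus\{j\}}$. Consequently the sum of all values of $\tau_B$ is 1.*

**Proof.** View a chain as the ordered partition with blocks $B_t\setminus B_{t-1}$. If the block of $j$ has other elements, split off $\{j\}$ and place it immediately before them. If $\{j\}$ is a block other than the last, merge it with the next block. These operations are mutually inverse, reverse the sign, and preserve $q_k$ for all $k\ne j$.

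The chains left unpaired are those whose last block is $\{j\}$. Deleting that block is a sign-preserving bijection onto the chains to $B\setminus\{j\}$. $\square$

**Fact 16.** *For each $j\in J$ choose a chain to $J\setminus\{j\}$. Let $Q_k$ be the set of values taken by coordinate $k$ in the codes of the chains with $j\ne k$. Then*

$$\sum_{k\in J}2^{-|Q_k|}\leqslant1 .$$

**Proof.** For each nonempty set $B$ occurring in the chains, choose one chain containing it, and call the predecessor of $B$ in that chain the parent of $B$. If $k$ belongs to $B$ but not to its parent, then $B\in Q_k$.

We obtain a tree with root $\emptyset$. Keep only the paths from the root to the sets $J\setminus\{j\}$, so that these sets are exactly the leaves.

No set on the path to $J\setminus\{k\}$ contains $k$, whereas every other leaf does. Hence each branch leaving this path has a node that contains $k$ and whose parent does not. Different branches give different elements of $Q_k$. So, if the internal nodes of the path have $b_1,\dots,b_p$ children, then $|Q_k|\geqslant\sum_t(b_t-1)$.

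As in the proof of Kraft's inequality, descend from the root by choosing a uniformly random child at each step. The walk ends at $J\setminus\{k\}$ with probability

$$\prod_t\frac1{b_t}\geqslant\prod_t2^{-(b_t-1)}\geqslant2^{-|Q_k|}.$$

These probabilities add up to 1. $\square$

**Lemma 17.** *Suppose that $F$ has a loose edge and is not blind. Then $|F|\geqslant2l$ and $v(F)\geqslant l\log(l/\log l)$. If $l\geqslant3$, then also $v(F)\geqslant3l-1$.*

**Proof.** Let $\{x_1,\dots,x_l\}$ be a loose edge, with $x_i$ in class $i$. By Fact 13, $|F|\geqslant2l$ and all degrees are even. Thus each $x_j$ lies in a second edge, which avoids every other $x_i$. In particular, every class has at least two vertices.

Suppose classes $i$ and $j$ both have exactly two vertices. The pair $x_ix_j$ has multiplicity 1 and the degrees are even, so all four pairs between these classes have odd multiplicity. By Fact 14, $|F|=4$, which is impossible for $l\geqslant3$. This proves the last claim.

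Let class $k$ have $s_k+1$ vertices, and assume without loss of generality that class $l$ is a smallest one. For $j<l$ the degree of $x_j$ is even and the pair $x_jx_l$ has multiplicity 1. Hence there is a vertex $w_j\ne x_l$ in class $l$ such that $x_jw_j$ has odd multiplicity. By Fact 14, exactly one edge $e_j$ contains $x_jw_j$. This edge contains no $x_k$ with $k\ne j$.

Partition $[l-1]$ according to the value of $w_j$. There are at most $s_l$ parts. We claim that every part $J$ satisfies

$$\sum_{k\in J}2^{-s_k}\leqslant1. \tag{8}$$

Let $w$ be the common value of $w_j$ for $j\in J$. Choose a map $q:[0,1]\to2^J$ with uniform distribution, and consider the kernel

$$T=\tau_J\big((q(\xi_{\{j,l\}}))_{j\in J}\big).$$

By Fact 15, $\bar T$ is a nonzero constant. Since $F$ is not blind, $t(F,T)\ne0$.

In the expectation $t(F,T)$, every pair joining a class of $J$ to class $l$ receives an independent uniform label in $2^J$. For $j\in J$, the label of $x_jw$ occurs only in the factor of $e_j$. That factor involves no label of a pair $x_kw$ with $k\ne j$. So we may average over the labels of the pairs $x_jw$ separately. By Fact 15, this replaces the factor of each $e_j$ by $2^{-|J|}\tau_{J\setminus\{j\}}$, evaluated on its remaining labels.

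As $t(F,T)\ne0$, some labeling of the other pairs makes all these factors nonzero. In this labeling, for every $j\in J$, the remaining labels of $e_j$ form the code of a chain to $J\setminus\{j\}$. Coordinate $k$ of any such code is the label of a pair $uw$, where $u\ne x_k$ lies in class $k$. It therefore takes at most $s_k$ values, and Fact 16 gives (8).

Add (8) over all parts and put $\sigma=v(F)/l$. By convexity and the choice of class $l$,

$$l\,2^{1-\sigma}\leqslant\sum_{k=1}^l2^{-s_k}\leqslant s_l+1\leqslant\sigma .$$

Thus $\sigma2^\sigma\geqslant2l$. If $\sigma<\log(l/\log l)$, then $\sigma<\log l$ and $\sigma2^\sigma<l$, a contradiction. $\square$

**Proof of Theorem 4.** The family $\mathcal F$ is finite up to isomorphism and closed under taking subpatterns. By Lemma 17, every $G\in\mathcal F$ with a loose edge has a kernel $T_G$ with $\bar T_G\ne0$ and $t(G,T_G)=0$.

Let $T$ be a sufficiently small positive multiple of the product of all the $T_G$. By (2), $\bar T\ne0$ and $t(G,T)=0$ for all these $G$. One of them is a single edge, so $\mathbb ET=0$. Apply Lemma 12 with $\theta=0$. $\square$

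**Proof of Theorem 5.** Apply Lemma 12 to $T=\gamma K$, where $\gamma=\delta/(\kappa\|K\|_\square)$. For a pattern $G$ with a loose edge, Fact 13 shows that $t(G,T)=0$ unless $|G|\geqslant2l$. For small $\delta$ we may therefore take $\theta=(2\gamma)^{2l}$. $\square$

**Proof of Corollary 6.** The partite statements follow from Theorems 3 and 4.

For an arbitrary $l$-uniform hypergraph $G$, let $\tilde G$ be the $l$-partite hypergraph whose classes are copies of $V(G)$ and whose edges are the orderings of the edges of $G$. Weak quasirandomness of $(G_n)$ is regularity of $(\tilde G_n)$ (see [4,17]). Every pattern has the same homomorphism density in $G$ and in $\tilde G$, so the upper bounds carry over.

For the lower bounds, take $H_n$ and $H_n'$ from Theorem 4. Add every noncrossing $l$-set independently with probability $1/2$, obtaining $G_n$ and $G_n'$. By Hoeffding's inequality and a union bound over $2^{O(n)}$ choices of vertex sets, the added edges have discrepancy $o(n^l)$ about the density $1/2$ with high probability. Hence $(G_n)$ is weakly quasirandom and $(G_n')$ is not.

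To compute the density of an $l$-uniform hypergraph $F$, condition on the classes into which its vertices are mapped. Asymptotically, each noncrossing edge contributes a factor $1/2$. The crossing edges form a pattern with no more edges or vertices than $F$. If $F$ is below one of the bounds of Theorem 4, its densities in $G_n$ and $G_n'$ thus differ by $o(1)$ with high probability. $\square$
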